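# A short convergence proof for the EM algorithm coupled with a particle filter in stochastic differential mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed models driven by a stochastic differential equation (SDE) rarely have an explicit likelihood. Donnet and Samson showed that the stochastic approximation EM algorithm, fed by a particle filter run on an Euler scheme, approaches the stationary points of the exact likelihood. We give a short direct proof. It uses only the law of the one trajectory returned by the filter, together with a concavity inequality for the EM lower bound. No deviation inequality, weak error rate or general Robbins-Monro theorem is needed. The numbers of particles and of Euler steps may tend to infinity at arbitrary, unrelated speeds.

**Keywords.** Mixed models, Stochastic Differential Equations, SAEM algorithm, Particle Filter, Euler scheme

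## 1. Introduction

Repeated measurements on a population carry three kinds of randomness: differences between individuals, fluctuations of each trajectory, and measurement error. SDE mixed models account for all three, at the price of an intractable likelihood. The stochastic approximation EM algorithm (SAEM) of Delyon et al. (1999) avoids this likelihood, but requires draws of the hidden variables given the data.

Donnet and Samson (hereafter DS) produce these draws with particle methods and state two theorems. The first, for explicit transition densities, is obtained by quoting a result of Kuhn and Lavielle. The second, proved in their appendix, is our subject: SAEM coupled with a sequential Monte Carlo (SMC) sampler on an Euler scheme approaches the stationary points of the *exact* likelihood. Their proof extends an exponential deviation inequality of Del Moral et al. (2001), applies the Borel-Cantelli lemma, and then invokes the Lyapunov computation and the Robbins-Monro theorem of Delyon et al. (1999).

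Ditlevsen and Samson (2014) follow the same route for a fixed discretization. Allassonnière and Chevallier (2021) study SAEM with draws from a sequence of approximate conditional laws, which is the viewpoint closest to ours. Gruffaz et al. (2024) treat biased Markov chains, and Rohleff and Schropp (2026) treat importance-weighted statistics. These works also rest on general stochastic approximation theory.

We use two observations. First, the fluctuations of the particle system are martingale noise, which SAEM averages out. Only the bias of the returned trajectory has to vanish, and a variance bound shows that it does. Second, once the noise is removed, the EM lower bound increases up to a small error, by concavity alone.

Section 2 sets out the model, and Section 3 the algorithm and the theorem. Section 4 gives a by-product for Markov chain samplers. Section 5 compares the proof with earlier ones and credits its ingredients. All proofs are in the Appendix.

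## 2. Stochastic differential mixed model

### 2.1. Model and notations

Independent individuals $i=1,\dots,n$ are observed at times $j=0,\dots,J$:

$$y_{ij}=g(X_{ij},\varepsilon_{ij}),\qquad \varepsilon_{ij}\sim_{i.i.d.}\mathcal N(0,\sigma^2),$$

$$dX_{it}=a(X_{it},t,\phi_i)\,dt+b(X_{it},t,\phi_i)\,dB_{it},\qquad X_{i0}\sim p_0(\cdot|\phi_i),\qquad \phi_i\sim p(\cdot;\beta).$$

As in Theorem 2 of DS, the diffusion is scalar and has transition densities, and the volatility parameter is known. The unknown parameter $\theta=(\beta,\sigma)$ lies in an open set $\Theta$. The data $\mathbf y$ are fixed, and $Z=(\phi_i,X_{i,0:J})_{i\le n}$ denotes the hidden variables. We write $\mu f=\int f\,d\mu$.

### 2.2. Likelihood function and Euler approximation

Let $P_\theta$ be the law of $Z$, and set $W_\theta(z)=\prod_{i,j}p(y_{ij}|x_{ij};\sigma)$. The log-likelihood and the conditional law of $Z$ given $\mathbf y$ are

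$$\ell(\theta)=\log P_\theta W_\theta,\qquad \pi_\theta f=\frac{P_\theta(W_\theta f)}{P_\theta W_\theta}.$$

Let $p_r$ be the transition over one time unit of the Euler-Maruyama scheme with step $1/r$. Let $P^r_\theta$ be the law of $Z$ when $p_r$ replaces the exact transition.

## 3. General SDE: estimation method and convergence

### 3.1. Simulation of the latent variables

**Algorithm 1 (SMC with parameter sampling).** Given $\theta$, $K$ and $r$, treat each individual independently as follows.

- *Time $0$:* draw $K$ independent particles $(\phi,X_0)$ from $p(\phi;\beta)p_0(\cdot|\phi)$, with weights $p(y_0|X_0;\sigma)$.
- *Time $j=1,\dots,J$:* independently $K$ times, select a particle with probability proportional to its weight, extend it by $X_j$ drawn from a proposal $q$, and give it the importance weight
$$p(y_j|X_j;\sigma)\,p_r(X_j|X_{j-1},\phi)\,/\,q(X_j|y_j,X_{0:j-1},\phi).$$
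- *Output:* select one final particle with probability proportional to its weight.

As usual, $q$ dominates the numerator. If all weights vanish, selection is uniform. DS print the joint density as the weight at time $0$; it has to be divided by the sampling density, as above.

We denote by $\pi_\theta^{K,r}$ the law of the $n$ outputs. This measure is not random.

### 3.2. SAEM-SMC algorithm and convergence

We keep the labels of DS and list only the assumptions that are used.

**(M1)** For $\theta\in\Theta$, $W_\theta(z)P_\theta(dz)=e^{L(S(z),\theta)}\mu(dz)$, where $\mu$ does not depend on $\theta$ and $L(s,\theta)=-\psi(\theta)+\langle s,\nu(\theta)\rangle$. The statistic $S$ is Borel, and the convex hull of its range lies in an open set $\mathcal S\subset\mathbb R^d$.

**(M2)** $\psi$ and $\nu$ are differentiable on $\Theta$.

**(M5)** There is a map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s,\cdot)$.

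Set $\bar s(\theta)=\pi_\theta S$.

**Algorithm 2 (SAEM-SMC).** Start from $\theta_0\in\Theta$ and $s_0=\bar s(\theta_0)$. At iteration $m\ge1$:

- *S-step:* draw $Z_m\sim\pi^{K_m,r_m}_{\theta_{m-1}}$ by a fresh run of Algorithm 1.
- *SA-step:* set $s_m=(1-\alpha_m)s_{m-1}+\alpha_mS(Z_m)$.
- *M-step:* set $\theta_m=\hat\theta(s_m)$.

The remaining assumptions are the following.

**(SAEM1)** $0<\alpha_m\le1$, $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.

**(SAEM2)** $\ell:\Theta\to\mathbb R$ and $\hat\theta$ are $d$ times differentiable.

**(SAEM4)** $S$ is bounded.

**(E1)** $a$ and $b$ are twice differentiable, with bounded first and second derivatives in $x$.

**(E2)** The closure $\mathcal C$ of $\Theta$ is compact and the model is defined on it, that is, $p(\cdot;\beta)$ is a probability density and $\ell$ is finite. For fixed $\phi$ and $x$, the quantities $p(\phi;\beta)$ and $p(y_{ij}|x;\sigma)$ are continuous in $\theta\in\mathcal C$.

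**(E4)** The densities $p(y_{ij}|x;\sigma)$ and the weights are bounded by a constant $\kappa$ independent of $\theta$ and $r$.

**Theorem 1.** *Under these assumptions, let $(K_m)$ and $(r_m)$ be any sequences of integers tending to infinity. Then, with probability one, $\ell(\theta_m)$ converges and*

$$\operatorname{dist}(\theta_m,\mathcal L)\longrightarrow0,\qquad \mathcal L=\{\theta\in\Theta:\partial_\theta\ell(\theta)=0\}.$$

Theorem 2 of DS is the case where $K_m$ grows like $(\log m)^c$, $c>1$, and $r_m=\lceil\sqrt{K_m}\rceil$. Their notation $K_m=O(\log(m)^c)$ must mean an order of growth, since an upper bound alone allows $K_m=r_m=1$.

**Remark 1 (conventions).** The conditions on $\mathcal S$ and the bound $\alpha_m\le1$ are those of Delyon et al. (1999), and they make the M-step well defined. That the model is defined on $\mathcal C$ is implicit in DS: the constants of their Lemma 1 involve the inverse likelihood and are taken independent of $\theta$.

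Some such convention is necessary. Take a single observation $y=\phi+\varepsilon=2$, with $p(\phi;\beta)\propto e^{\phi\tan\beta}$ on $(0,1)$. Let $\Theta=(-\frac\pi2,\frac\pi2)\times(1,2)$, $S=(\phi,(2-\phi)^2)$ and $\mathcal S=(0,1)\times(1,4)$. Then $p(\phi;\beta)$ extends continuously by zero to $|\beta|=\frac\pi2$, and the other assumptions hold. But $p(y|\phi)$ increases with $\phi$, so $\partial_\beta\ell>0$ and $\mathcal L$ is empty.

**Remark 2 (no condition at the boundary).** The proof applies unchanged when $\mathcal C$ is a compact subset of $\Theta$, on the event that it contains the iterates. Thus, if (E2) is reduced to continuity on $\Theta$, the conclusion holds almost surely on the event that $(\theta_m)$ stays in a compact subset of $\Theta$. This event is certain if $\mathcal S$ contains the closed convex hull of the range of $S$.

## 4. SDE with explicit transition density: a by-product

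Suppose now that $Z_m$ is a component of a state $\bar Z_m$ drawn from a Markov kernel $\Pi_{\theta_{m-1}}(\bar Z_{m-1},\cdot)$, for instance a particle MCMC kernel. As in Kuhn and Lavielle (2004), the chain is continued between iterations rather than restarted.

**(SAEM5)** Each $\Pi_\theta$ is uniformly ergodic, and its invariant law has $Z$-marginal $\pi_\theta$. The map $\theta\mapsto\Pi_\theta(z,\cdot)$ is locally Lipschitz in total variation, uniformly in $z$.

**Theorem 2.** *Assume (M1), (M2), (M5), (SAEM1), (SAEM2), (SAEM4) and (SAEM5). If $(s_m)$ stays in a fixed compact subset of $\mathcal S$, the conclusion of Theorem 1 holds.*

DS word their first theorem as convergence to a local maximum. We claim stationarity only. Delyon et al. (1999) pass to local maxima under further conditions, which DS do not list.

## 5. Discussion

Three parts of the earlier argument are replaced.

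- The exponential inequality for normalized filters and the Borel-Cantelli step give way to one variance bound. This removes the growth condition on $K_m$.
- The quantitative Euler error gives way to plain convergence. This removes the link between $r_m$ and $K_m$. Neither ellipticity nor continuity of $S$ or $g$ is assumed.
- The Lyapunov computation and the Robbins-Monro theorem give way to inequality (5) and the two paragraphs that follow it.

Several ingredients are borrowed. The martingale in Lemma 2 is classical (Del Moral, 2004), and weighting one selected path by the likelihood estimate underlies Andrieu et al. (2010). Lemma 1 uses a discrete form of Malliavin's integration by parts, with a nondegeneracy condition of the type of Bouleau and Hirsch (1991). Bally and Talay (1996) obtain rates under stronger assumptions. The function $F$ of Lemma 3 is a form of the free energy of Neal and Hinton (1998), and averaged surrogates are used by Mairal (2013). Crossing noncritical levels is a standard device (Delyon et al., 1999; Davis et al., 2020). The freezing of kernels in Theorem 2 follows Roberts and Rosenthal (2007). Our contribution is to combine them into a direct proof.

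## References

Allassonnière, S. and J. Chevallier (2021). A new class of stochastic EM algorithms. Escaping local maxima and handling intractable sampling. *Comput. Statist. Data Anal. 159*, 107159.

Andrieu, C., A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B 72*, 269–342.

Azagra, D., J. Ferrera, and J. Gómez-Gil (2015). The Morse-Sard theorem revisited. arXiv:1511.05822.

Bally, V. and D. Talay (1996). The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields 104*, 43–60.

Bouleau, N. and F. Hirsch (1991). *Dirichlet Forms and Analysis on Wiener Space*. de Gruyter.

Davis, D., D. Drusvyatskiy, S. Kakade, and J. D. Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math. 20*, 119–154.

Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer.

Del Moral, P., J. Jacod, and P. Protter (2001). The Monte-Carlo method for filtering with discrete-time observations. *Probab. Theory Related Fields 120*, 346–368.

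Delyon, B., M. Lavielle, and E. Moulines (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist. 27*, 94–128.

Ditlevsen, S. and A. Samson (2014). Estimation in the partially observed stochastic Morris-Lecar neuronal model with particle filter and stochastic approximation methods. *Ann. Appl. Stat. 8*, 674–702.

Donnet, S. and A. Samson. EM algorithm coupled with particle filter for maximum likelihood parameter estimation of stochastic differential mixed-effects models. Preprint.

Gruffaz, S., K. Kim, A. Durmus, and J. R. Gardner (2024). Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, PMLR 238.

Kaneko, H. and S. Nakao (1988). A note on approximation for stochastic differential equations. *Séminaire de Probabilités 22*, 155–162.

Kuhn, E. and M. Lavielle (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM P&S 8*, 115–131.

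Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. *Adv. Neural Inf. Process. Syst. 26*.

Neal, R. and G. Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368. Kluwer.

Roberts, G. O. and J. S. Rosenthal (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab. 44*, 458–475.

Rohleff, J. and J. Schropp (2026). From the ELBO to maximum likelihood: convergence of variational autoencoders for nonlinear mixed-effects modeling. arXiv:2611.32372.

## 6. Appendix

Besides textbook measure theory and martingale calculus, we use two classical results.

**(R1)** Suppose that the coefficients of an SDE are jointly continuous, and are locally Lipschitz with linear growth in the state, uniformly for $t\in[0,1]$. Then, from a fixed starting point, its Euler scheme converges in $L^2$ at time $1$ (Kaneko and Nakao, 1988).

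**(R2)** *Morse-Sard theorem.* The critical values of a $d$ times differentiable real function on an open subset of $\mathbb R^d$ form a Lebesgue null set. Continuity of the last derivative is not needed (Azagra et al., 2015, Corollary 1.3).

The proof of DS also uses the Morse-Sard theorem, through Delyon et al. (1999).

### 6.1. Convergence of the simulation step

Probability measures $\mu_m$ converge *setwise* to $\mu$ if $\mu_mf\to\mu f$ for every bounded Borel $f$.

**Lemma 1.** *Under (E1), from any starting point at which the exact transition has a density, $p_r$ converges setwise to that transition.*

PROOF. For continuous test functions this follows from (R1). To reach Borel functions, we show that the scheme gives little mass to small sets.

Fix $\phi$, work on the time interval $[0,1]$, and write $'$ for $\partial_x$. With coefficients evaluated at $(X_t,t)$, let

$$d\Lambda_t=(a'\Lambda_t+|b|)\,dt+b'\Lambda_t\,dB_t,\qquad\Lambda_0=0.$$

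Then $\Lambda_1=Y_1\int_0^1Y_t^{-1}|b|\,dt$, where $Y>0$ solves $dY=a'Y\,dt+b'Y\,dB$, $Y_0=1$. On $\{\Lambda_1=0\}$ the coefficient $b$ vanishes along the path, so $X$ solves $\dot x=a(x,t)$ and $X_1$ equals a fixed number. Since $X_1$ has a density, $\Lambda_1>0$ almost surely.

Let $(X^r,\Lambda^r)$ be the value at time $1$ of the Euler scheme for the pair $(X,\Lambda)$. By (E1) and (R1), it tends to $(X_1,\Lambda_1)$ in $L^2$. For $0\le u<r$, let $\Delta_u$ be the Brownian increment and $a'_u,b_u,b'_u$ the coefficients used at step $u$. Solving the linear recursion for $\Lambda^r$ and using the chain rule,

$$\Lambda^r=\frac1r\sum_u|b_u|\prod_{v>u}\Big(1+\frac{a'_v}r+b'_v\Delta_v\Big)=\frac1r\sum_u\operatorname{sgn}(b_u)\frac{\partial X^r}{\partial\Delta_u}.$$

Let $h:\mathbb R\to[0,1]$ be continuous and integrable, and set $I(x)=\int_{-\infty}^xh$. As $b_u$ depends only on earlier increments, Gaussian integration by parts gives

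$$\mathbb E[h(X^r)\Lambda^r]=\mathbb E\Big[I(X^r)\sum_u\operatorname{sgn}(b_u)\Delta_u\Big]\le\int h,$$

because the sum has second moment at most $1$. Let $h$ increase to the indicator of an open set $A$ of Lebesgue measure at most $\delta^2$. We get $\mathbb E[\mathbf 1_A(X^r)\Lambda_1]\le\delta^2+\mathbb E|\Lambda^r-\Lambda_1|$, and hence

$$\limsup_r\mathbb P(X^r\in A)\le\mathbb P(\Lambda_1<\delta)+\delta.$$

By Lusin's theorem, a Borel function $f:\mathbb R\to[0,1]$ agrees outside such a set $A$ with a continuous function into $[0,1]$. Therefore

$$\limsup_r|\mathbb Ef(X^r)-\mathbb Ef(X_1)|\le\mathbb P(\Lambda_1<\delta)+\delta+\mathbb P(X_1\in A).$$

The right side tends to $0$ with $\delta$, since $\Lambda_1>0$ and $X_1$ has a density. ∎

**Lemma 2.** *Assume (E1), (E2) and (E4), and let $K_m,r_m\to\infty$. For every bounded Borel $f$, the map $\theta\mapsto\pi_\theta f$ is continuous on $\mathcal C$, and*

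$$\sup_{\theta\in\Theta}\big|\pi_\theta^{K_m,r_m}f-\pi_\theta f\big|\longrightarrow0.$$

PROOF. *Euler error.* If $\mu_m\to\mu$ setwise and uniformly bounded functions $f_m$ converge $\mu$-a.e. to $f$, then $\mu_mf_m\to\mu f$. Indeed, by Egorov's theorem the convergence is uniform outside a set $A$ with $\mu(A)$ small, and $\mu_m(A)\to\mu(A)$. In particular, setwise convergence is preserved when a coordinate is added by kernels that converge setwise.

Let $\theta_m\to\theta$ in $\mathcal C$, and draw the coordinates of $Z$ one at a time. The laws of the $\phi_i$ converge by Scheffé's lemma, $p_0$ is fixed, and the transitions converge by Lemma 1. So $P^{r_m}_{\theta_m}\to P_\theta$ setwise. Since $W_{\theta_m}\to W_\theta$ pointwise and boundedly,

$$P^{r_m}_{\theta_m}(W_{\theta_m}f)\longrightarrow P_\theta(W_\theta f).\tag{1}$$

The same argument with exact transitions shows that $\pi_\theta f$ is continuous.

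*Particle error.* Run Algorithm 1 with any $(\theta,K,r)$. Let $Z$ be its output, and let $\hat p$ be the product of the mean weights over all times and individuals. We claim that

$$\mathbb E[\hat p\,f(Z)]=P^r_\theta(W_\theta f),\qquad\operatorname{Var}\hat p\le C/K,\tag{2}$$

where $C$ depends only on $n$, $J$ and $\kappa$. The individuals are treated independently and their factors in $\hat p$ are bounded, so it suffices to take $n=1$.

Let $\xi_j^k$, $w_j^k$ and $\bar w_j$ be the particles, the weights and the mean weight at time $j$. Set $f_J=f$ and

$$f_{j-1}(\phi,x_{0:j-1})=\int f_j(\phi,x_{0:j})\,p(y_j|x_j;\sigma)\,p_r(dx_j|x_{j-1},\phi),$$

$$M_j=\bar w_0\cdots\bar w_{j-1}\,\frac1K\sum_{k=1}^Kw_j^kf_j(\xi_j^k).$$

For $j\ge1$, given the past, $w_j^kf_j(\xi_j^k)$ has mean $\sum_lw_{j-1}^lf_{j-1}(\xi^l_{j-1})/(K\bar w_{j-1})$ when $\bar w_{j-1}>0$. When $\bar w_{j-1}=0$, both $M_{j-1}$ and $M_j$ vanish. Thus $(M_j)$ is a martingale. Since $\mathbb EM_0=P_\theta^r(W_\theta f)$ and $\mathbb EM_J=\mathbb E[\hat pf(Z)]$, the identity in (2) follows.

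For $f=1$ we have $M_J=\hat p$, and each $M_j$ is, given the past, an average of $K$ independent variables in $[0,\kappa^{J+1}]$. Adding the conditional variances gives $\operatorname{Var}\hat p\le(J+1)\kappa^{2J+2}/K$.

*Conclusion.* Run the algorithm with $(\theta_m,K_m,r_m)$, where $\theta_m\in\Theta$ tends to $\theta\in\mathcal C$. By (1) and (2), $\hat p$ tends in $L^2$ to the constant $P_\theta W_\theta>0$, while $\mathbb E[\hat pf(Z)]\to P_\theta(W_\theta f)$. Hence $\mathbb Ef(Z)\to\pi_\theta f$. If the supremum in the lemma did not tend to zero, compactness of $\mathcal C$ and continuity of $\pi_\theta f$ would give a subsequence contradicting this. ∎

### 6.2. Convergence of the noiseless recursion

Given a sequence $(\theta_m)$ in $\Theta$, define

$$\tilde s_0=\bar s(\theta_0),\qquad\tilde s_{m+1}=(1-\alpha_{m+1})\tilde s_m+\alpha_{m+1}\bar s(\theta_m),\qquad\tilde\theta_m=\hat\theta(\tilde s_m).\tag{3}$$

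The mean of a bounded random vector lies in the convex hull of its range, so $\tilde s_m\in\mathcal S$. The next lemma is deterministic.

**Lemma 3.** *Assume (M1), (M2), (M5), (SAEM1), (SAEM2) and (SAEM4). Suppose that the points $\bar s(\theta_m)$ lie in a compact convex set $T\subset\mathcal S$, and that $\theta_m-\tilde\theta_m\to0$. Then $\ell(\theta_m)$ converges and $\operatorname{dist}(\theta_m,\mathcal L)\to0$.*

PROOF. Let $U\subset\Theta$ be a compact neighbourhood of $\hat\theta(T)$. It contains $\theta_m$ for large $m$. On $T$ define the continuous functions

$$H(s)=\min_{\theta\in U}\{\ell(\theta)-L(s,\theta)\},\qquad F(s)=L(s,\hat\theta(s))+H(s),\qquad D(s)=\ell(\hat\theta(s))-F(s).$$

Then $H$ is concave, as a minimum of affine functions, and $D\ge0$. If $D(s)=0$, the interior point $\hat\theta(s)$ of $U$ minimizes $\ell-L(s,\cdot)$ and maximizes $L(s,\cdot)$. Both gradients vanish there, so

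$$D(s)=0\ \Longrightarrow\ \hat\theta(s)\in\mathcal L\ \text{ and }\ F(s)\text{ is a critical value of }\ell\circ\hat\theta.\tag{4}$$

Write $F_m=F(\tilde s_m)$ and $D_m=D(\tilde s_m)$.

*Ascent.* By (M1) and Jensen's inequality, for $\theta\in\Theta$,

$$\ell(\theta)-\ell(\theta_m)=\log\pi_{\theta_m}\big(e^{L(S,\theta)-L(S,\theta_m)}\big)\ge L(\bar s(\theta_m),\theta)-L(\bar s(\theta_m),\theta_m).$$

So, for large $m$, the minimum defining $H(\bar s(\theta_m))$ is attained at $\theta_m$. The function $G_m=L(\cdot,\tilde\theta_m)+H$ is concave, lies below $F$, and equals $F_m$ at $\tilde s_m$. Moreover

$$G_m(\bar s(\theta_m))=\ell(\theta_m)+L(\bar s(\theta_m),\tilde\theta_m)-L(\bar s(\theta_m),\theta_m)=\ell(\tilde\theta_m)-\epsilon_m,$$

where $\epsilon_m\to0$ by uniform continuity on $T\times U$. Since $\ell(\tilde\theta_m)=F_m+D_m$, concavity of $G_m$ and (3) give

$$F_{m+1}-F_m\ge\alpha_{m+1}(D_m-\epsilon_m).\tag{5}$$

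*The sequence $F_m$ converges.* We have $|\tilde s_{m+1}-\tilde s_m|\le\alpha_{m+1}\operatorname{diam}T$, so $F_{m+1}-F_m\to0$. Suppose that $\liminf F_m<c<\limsup F_m$. Then $F_m\ge c>F_{m+1}$ for infinitely many $m$. Along these indices $F_m\to c$, and (5) forces $D_m\to0$. A limit point $s$ of the corresponding $\tilde s_m$ has $F(s)=c$ and $D(s)=0$, so $c$ is a critical value of $\ell\circ\hat\theta$ by (4). By (R2), such values cannot fill an interval. Hence $F_m$ converges.

*The gap $D_m$ vanishes.* Given $\eta>0$, choose $\tau>0$ such that $D$ varies by at most $\eta$ over distances up to $\tau\operatorname{diam}T$. Let $m'$ be the first index with $\alpha_{m+1}+\dots+\alpha_{m'}\ge\tau$. For $m\le k<m'$ we have $D_k\ge D_m-\eta$. Summing (5) over these $k$ yields

$$D_m\le\eta+\sup_{k\ge m}|\epsilon_k|+|F_{m'}-F_m|/\tau.$$

Thus $D_m\to0$. By (4), every limit point of $(\tilde\theta_m)$ belongs to $\mathcal L$. Also $\ell(\tilde\theta_m)=F_m+D_m$ converges. Both conclusions pass to $(\theta_m)$, since $\theta_m-\tilde\theta_m\to0$ and $U$ is compact. ∎

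### 6.3. Proof of Theorem 1

Let $\mathcal F_m$ be the history of the algorithm up to iteration $m$, and define $\tilde s_m$ by (3). Set

$$e_m=S(Z_m)-\mathbb E[S(Z_m)|\mathcal F_{m-1}],\qquad\rho_m=\mathbb E[S(Z_m)|\mathcal F_{m-1}]-\bar s(\theta_{m-1}).$$

The $e_m$ are bounded martingale differences and $\sum\alpha_m^2<\infty$. So $\sum\alpha_me_m$ converges almost surely, and its tails $N_m=\sum_{l>m}\alpha_le_l$ tend to $0$. The variables $\delta_m=s_m-\tilde s_m+N_m$ satisfy

$$\delta_m=(1-\alpha_m)\delta_{m-1}+\alpha_m(N_{m-1}+\rho_m).$$

Since $\prod_{l\ge m}(1-\alpha_l)=0$ for every $m$, it follows that

$$\limsup_m|s_m-\tilde s_m|\le\limsup_m|\rho_m|\quad\text{almost surely}.\tag{6}$$

By Lemma 2, $\rho_m\to0$, and so $s_m-\tilde s_m\to0$.

Lemma 2 also shows that $\bar s$ is continuous on $\mathcal C$, so the convex hull $T$ of $\bar s(\mathcal C)$ is compact. It lies in the convex hull of the range of $S$, hence in $\mathcal S$. As $\hat\theta$ is uniformly continuous near $T$, we get $\theta_m-\tilde\theta_m\to0$. Lemma 3 concludes the proof. ∎

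### 6.4. Proof of Theorem 2

The iterates lie in a fixed compact set $\mathcal C\subset\Theta$, on which $\bar s$ is continuous by (M1), (M2) and (SAEM4). Since $|s_m-s_{m-1}|\le C\alpha_m$, the increments $|\theta_m-\theta_{m-1}|$ are bounded by a deterministic sequence tending to zero.

Fix $k$, and define $e_m$ and $\rho_m$ with $\mathcal F_{\max(m-k,0)}$ in place of $\mathcal F_{m-1}$. The $e_m$ are martingale differences along each residue class modulo $k$, so (6) still holds. With $\theta=\theta_{m-k}$, telescoping gives

$$\mathbb E[S(Z_m)|\mathcal F_{m-k}]-\Pi_\theta^kS(\bar Z_{m-k})=\sum_{l=m-k}^{m-1}\mathbb E\big[(\Pi_{\theta_l}-\Pi_\theta)\Pi_\theta^{m-1-l}S(\bar Z_l)\,\big|\,\mathcal F_{m-k}\big].$$

This tends to zero as $m\to\infty$, by (SAEM5). Since $\bar s(\theta_{m-k})-\bar s(\theta_{m-1})\to0$ as well,

$$\limsup_m|\rho_m|\le\sup_{\theta\in\mathcal C}\,\sup_z|\Pi_\theta^kS(z)-\bar s(\theta)|.$$

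The inner supremum is continuous in $\theta$ and decreases to $0$ as $k\to\infty$. By Dini's theorem the right side tends to $0$. Thus $s_m-\tilde s_m\to0$ almost surely, and Lemma 3 applies as in Section 6.3. ∎
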